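\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xu}{\mathcal{X}_u}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dl}{\underline{\delta}}
\newcommand{\du}{\overline{\delta}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\inte}{int}

\title{\LARGE\bf When Is a Signed Distance a Recurrent Control Barrier Function?
Re-entry, Recurrence and the Optimal Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Mallada's converse theorem states that the signed distance to a set is a Recurrent Control Barrier Function (RCBF) when the set lies between two superlevel sets of a sector-contained Control Barrier Function (CBF). For compact sets and forward complete, locally Lipschitz systems, we remove the CBF from the hypotheses. It suffices that every boundary point can be steered into the interior, and then all exponential rates are admissible. Among the compact sublevel sets of any continuous function, this condition is also necessary at all but countably many levels. Our main result concerns generic smooth control-affine systems with at least two inputs, ranging over a compact convex neighborhood of zero. For every compact set that is the closure of its interior, and every scaling of the input set except at most one, the signed distance is an RCBF if and only if the set is control recurrent. These results remain true when trajectories must avoid a closed unsafe region, and in that form the generic statement fails for one input. Under the original CBF hypotheses, we also determine the optimal worst-case horizon.
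\end{abstract}

\section{Introduction}

The usual proof that a control system can avoid an unsafe region is a control invariant set, obtained from Hamilton--Jacobi reachability~\cite{mbt} or from a Control Barrier Function (CBF)~\cite{ames}. The boundary of such a set has to conform to the dynamics, which makes it expensive to find. A recurrent set is less constrained, since trajectories may leave it as long as they come back.

Recurrence has been used to estimate regions of attraction~\cite{sbm} and to reduce data rates~\cite{sm}. Much of its appeal lies in converse theorems, by which a function that needs no design is already a certificate. Shen, Sibai and Mallada~\cite{ssm} obtained one for signed distances of autonomous systems. Liu and Mallada~\cite{lm} introduced Recurrent Control Barrier Functions (RCBFs) and extended it to control systems. Since then, Siegelmann, Paganini and Mallada~\cite{spm} have given converse theorems in which norms certify practical stability, and van Wijk et al.~\cite{vw} have characterized control $\tau$-recurrence by backward reachability.

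To our knowledge, \cite[Thm.~3]{lm} remains the strongest converse for RCBFs. It assumes a classical CBF that is comparable to a distance and whose invariant set lies inside the candidate set $S$. It also restricts the rates of the RCBF. The conclusion of~\cite{lm} describes the result as applying to $\tau$-recurrent sets, but recurrence is far weaker than these hypotheses.

In this paper we determine to what extent recurrence alone is enough. For forward complete, locally Lipschitz systems we prove the following.
\begin{enumerate}
\item If $S$ is compact and each boundary point can be steered into $\inte S$, the signed distance is an RCBF for all rates (Theorem~\ref{th:suff}). Among the compact sublevel sets of a continuous function, this condition is necessary at all but countably many levels (Theorem~\ref{th:nec}).
\item Let $S$ be compact and equal to the closure of its interior. For generic smooth control-affine systems with at least two inputs, and for all controllable linear systems, the signed distance is an RCBF exactly when $S$ is control recurrent. Here the input set is a compact convex neighborhood of zero, and at most one scaling of it, depending on $S$, is excluded (Theorems~\ref{th:main} and~\ref{th:gen}).
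\item Under the hypotheses of~\cite[Thm.~3]{lm}, the horizon given there can be replaced by a maximum of four terms. If the margin between $S$ and the invariant set is not constant, the new horizon is strictly smaller and is optimal in the worst case (Theorem~\ref{th:hor}).
\end{enumerate}
We require throughout that the returning trajectory itself avoid the unsafe region. The weaker condition in~\cite[Thm.~2]{lm} does not imply safety (Example~\ref{ex:brt}).

Section~\ref{sec:pre} fixes the setting and recalls the earlier theorem. Section~\ref{sec:main} contains the converse results. Section~\ref{sec:ver} derives a finite test that samples only the boundary. Section~\ref{sec:ex} shows why the restrictions are needed, and Section~\ref{sec:con} concludes. Two longer proofs are in the Appendix.

\paragraph*{Notation}
We fix a norm on $\R^n$, with distance $d$ and closed balls $\mathcal B_r(x)$. For a closed set $S$ we write $h_S:=-\sd(\cdot,S)$, so $h_S=d(\cdot,\partial S)$ on $S$ and $h_S=-d(\cdot,\partial S)$ elsewhere. This function is $1$-Lipschitz. We set $h_{\ge a}:=\{x:h(x)\ge a\}$. Covectors are rows, and $[f,g]:=Dg\,f-Df\,g$.

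\section{Preliminaries and Related Work}\label{sec:pre}

\subsection{Problem Statement}
We study the system
\begin{equation}\label{eq:sys}
\dot x=F(x,u),\qquad x\in\R^n,\quad u\in U\subseteq\R^m,
\end{equation}
with measurable inputs, and denote its solutions by $\phi(t,x,u)$. The two standing assumptions are those of~\cite{lm}.

\begin{assumption}[Forward Completeness]\label{as:fc}
Every initial state and input determine a unique solution on $[0,\infty)$.
\end{assumption}

\begin{assumption}[Lipschitz Dynamics]
On each compact set, $F(\cdot,u)$ has a Lipschitz constant independent of $u\in U$.
\end{assumption}

The unsafe region $\Xu$ is closed and may be empty. A \textbf{safe transfer} from $x$ to $y$ of duration $t\ge0$, written $x\xrightarrow{t}y$, is a trajectory on $[0,t]$ that goes from $x$ to $y$ and misses $\Xu$. Safe transfers can be concatenated. We use two further facts.

\textbf{(F1)} If $x\xrightarrow{t}y$ and $W\ni y$ is open, the same input safely transfers all states near $x$ into $W$ in time $t$. This follows from Gr\"onwall's inequality.

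\textbf{(F2)} Let $Z\subseteq[0,\infty)\times\R^n$ be closed. Assign to each $(t,x)\in Z$ a piece of trajectory of positive duration that leaves $x$ at time $t$ and ends in $Z$. Then each $(0,x)\in Z$ starts a trajectory made of assigned pieces whose time intervals $[a,b)$ partition $[0,\infty)$. To see this, concatenate by transfinite recursion. Only countably many pieces occur, so the input is measurable. At a finite accumulation time the trajectory is in $Z$, by Assumption~\ref{as:fc} and closedness, so the recursion continues.

\subsection{Safety Assessment via Recurrence}

\begin{definition}[Safely Recurrent Set]
A closed set $S$ is \textbf{safely recurrent} if each $x\in S$ starts a trajectory that never meets $\Xu$ and visits $S$ at arbitrarily large times. It is \textbf{safely $\tau$-recurrent} if the trajectory can be chosen to visit $S$ in every interval $(t,t+\tau]$, $t\ge0$.
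\end{definition}

\begin{definition}[Safe RCBF]
Let $c,\tau>0$ and $\gamma:\R\to\R_{>0}$. A continuous $h$ is a \textbf{safe RCBF} on $h_{\ge-c}$ if each $x\in h_{\ge-c}$ has a safe transfer $x\xrightarrow{t}y$ with $t\in(0,\tau]$ and
\begin{equation}\label{eq:rcbf}
e^{\gamma(h(y))t}\,h(y)\ge h(x).
\end{equation}
\end{definition}

For $\Xu=\emptyset$ we drop the word ``safe'' and recover the control recurrent sets and RCBFs of~\cite{lm}. We say that $h$ has \textbf{rates} $(\alpha,\beta)$ if $\gamma=\gamma_{\alpha,\beta}$, the function equal to $\alpha$ on $[0,\infty)$ and to $\beta$ on $(-\infty,0)$. In that case $s\mapsto e^{\gamma(s)t}s$ is an increasing bijection, and \eqref{eq:rcbf} is equivalent to
\begin{equation}\label{eq:rcbf2}
h(y)\ge e^{-\gamma(h(x))t}\,h(x).
\end{equation}
In~\cite{lm} the left side of \eqref{eq:rcbf} must also attain its maximum over $t\in(0,\tau]$. For $\gamma_{\alpha,\beta}$ this is automatic, since that side is continuous on $[0,\tau]$ and equals $h(x)$ at $t=0$. Our sufficient conditions produce $\gamma_{\alpha,\beta}$, and our necessary conditions allow any $\gamma$.

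\begin{lemma}[Safety]\label{lem:safe}
If $h$ is a safe RCBF with horizon $\tau$, then $h_{\ge0}$ is safely $\tau$-recurrent.
\end{lemma}
\begin{proof}
By \eqref{eq:rcbf}, each point of $h_{\ge0}$ has a safe transfer to $h_{\ge0}$ with duration in $(0,\tau]$. Apply (F2) with $Z=[0,\infty)\times h_{\ge0}$.
\end{proof}

Without obstacles this is \cite[Thm.~2(i)]{lm}; see also \cite[Thm.~2]{vw}.

\subsection{The Converse Theorem of Liu and Mallada}
A $C^1$ function $h$ is a CBF on $D_0$ if each $x\in D_0$ admits $u\in U$ with $Dh(x)F(x,u)\ge-\kappa(h(x))$. Here $\kappa$ is continuous and strictly increasing, with $\kappa(0)=0$. The next assumption is used only where it is named.

\begin{assumption}[Sandwiched Set]\label{as:lm}
The function $h$ is a CBF on $D_0=h_{\ge-c}$, $c>0$, with $\kappa(s)=\gamma_{\alpha,\beta}(s)s$. With $g:=-\sd(\cdot,h_{\ge0})$, it lies between $a_1g$ and $a_2g$ on $D_0$, where $0<a_1<a_2$. The set $S\subseteq D_0$ is closed and $h_{\ge0}\subseteq\inte S$. The margins
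\[
\dl:=\inf_{D_0}(h_S-g),\qquad \du:=\sup_{D_0}(h_S-g)
\]
are positive and finite. We put $\mu:=a_2/a_1$ and $\nu:=\du/\dl$.
\end{assumption}

In~\cite{lm} the sector is written with $\sd(\cdot,h_{\le0})$, which equals $g$ because the sector condition makes $0$ a regular value of $h$. The difference defining the margins is printed there with the opposite sign; we use the sign that makes them positive.

\begin{theorem}[{\cite[Thm.~3]{lm}}]\label{th:lm}
Let Assumption~\ref{as:lm} hold, $\hat\alpha>\alpha$ and $0<\hat\beta<\beta$. Let $\hat D_0$ be the largest set $\{h_S\ge-\hat c\}$ contained in $D_0$. Then $h_S$ satisfies the RCBF inequality on $\hat D_0$ with rates $(\hat\alpha,\hat\beta)$ and horizon
\[
\tau_{\rm LM}=\max\Big\{\frac{\log\mu}{\hat\alpha-\alpha},\frac{\log\mu}{\beta-\hat\beta}\Big\}+\frac{\log\nu}{\min\{\hat\alpha,\hat\beta\}}.
\]
\end{theorem}

None of our proofs relies on this theorem.

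\section{Signed Distance Functions as RCBFs}\label{sec:main}

\subsection{Re-entrant Sets}

We begin with a condition that involves no rate, no time bound and no invariant set.

\begin{definition}[Re-entrant Set]
Let $S$ be nonempty, compact and disjoint from $\Xu$. Its \textbf{basin} $\A(S)$ consists of the states that have a safe transfer into $\inte S$. The set $S$ is \textbf{re-entrant} if $\partial S\subseteq\A(S)$.
\end{definition}

Returns to the interior also appear in the weak invariance of~\cite{nair} and in the strict $\tau$-recurrence of~\cite{spm}. The reduction to finitely many inputs below is a standard device in the data-rate literature~\cite{nair,sm}.

By (F1) the basin is open. Hence, if $S$ is re-entrant, $\{h_S\ge-c\}\subseteq\A(S)$ for all small $c>0$.

\begin{theorem}[Sufficiency of Re-entry]\label{th:suff}
Let $S$ be re-entrant, let $c>0$ satisfy $\{h_S\ge-c\}\subseteq\A(S)$, and let $R:=\max h_S$. There are $r,T>0$ such that, for all $\alpha,\beta>0$, $h_S$ is a safe RCBF on $\{h_S\ge-c\}$ with rates $(\alpha,\beta)$ and horizon
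\begin{equation}\label{eq:tau}
\tau=T+\alpha^{-1}\log(R/r).
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Finitely many maneuvers.}
Each $x$ in the compact set $\{h_S\ge-c\}$ has a safe transfer to some $y_x\in\inte S$. By (F1), the same input and duration safely transfer a neighborhood of $x$ into $\{h_S>h_S(y_x)/2\}$. Take a finite subcover, and let $2r$ be the least of the corresponding numbers $h_S(y_x)/2$. Transfers of duration zero serve only states with $h_S>2r$, and we discard them. We obtain:

\smallskip\noindent$(*)$ \emph{There are finitely many pairs $(u_i,t_i)$, with $0<t_i\le T$, such that each $x$ with $-c\le h_S(x)\le r$ is safely transferred into $\{h_S\ge2r\}$ by one of them.}\smallskip

\textbf{The RCBF inequality.}
If $-c\le h_S(x)\le r$, then $(*)$ gives \eqref{eq:rcbf} at a time $t_i\le T$, whatever the rates.

Let $h_S(x)>r$. Hold any constant input until $h_S$ falls to $r$, if it ever does. Then apply a maneuver from $(*)$, and repeat. Each maneuver lasts at least $\min_it_i$, so this defines a trajectory on $[0,\infty)$. It is safe, because it stays in $S$ between maneuvers. Every interval $[s,s+T]$ contains a time $t$ at which $h_S\ge r$. Take $s=\alpha^{-1}\log(R/r)$, which is positive since $R\ge2r$. Then $t\in(0,\tau]$ and
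\[
e^{\alpha t}h_S(\phi(t,x,u))\ge e^{\alpha s}r=R\ge h_S(x).\qedhere
\]
\end{proof}

The next lemma produces re-entrant sets from barrier functions of either kind.

\begin{lemma}[Approach]\label{lem:app}
Let $h$ be a CBF or a safe RCBF on a compact set $h_{\ge-c}$ disjoint from $\Xu$. Then every $x\in h_{\ge-c}$ has a safe transfer into every open set $W\supseteq h_{\ge0}$.
\end{lemma}
\begin{proof}
Every $z$ with $-c\le h(z)<0$ has a safe transfer into $\{h>h(z)\}$. For a safe RCBF this follows from \eqref{eq:rcbf} and $\gamma>0$. For a CBF, briefly apply a constant input with $Dh(z)F(z,u)\ge-\kappa(h(z))>0$.

Let $Y$ be the closure of the set of points of $h_{\ge-c}$ that are safely reachable from $x$. It is compact and contains $x$. If the claim fails, then $Y\cap W=\emptyset$, so a maximizer $z$ of $h$ on $Y$ has $h(z)<0$. By (F1), all states near $z$ have a safe transfer into $\{h>h(z)\}$. One of them is safely reachable from $x$, which contradicts maximality.
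\end{proof}

\begin{corollary}\label{cor}
For $h$ as in Lemma~\ref{lem:app}, every nonempty closed set $S\subseteq h_{\ge-c}$ with $h_{\ge0}\subseteq\inte S$ is re-entrant, and $h_{\ge-c}\subseteq\A(S)$.
\end{corollary}
\begin{proof}
Take $W=\inte S$.
\end{proof}

Thus, for compact $D_0$, the conclusion of Theorem~\ref{th:lm} holds for some horizon without sector containment, for any $\kappa$, and for all rates. Applied to an RCBF, the corollary also gives a converse to Theorem~\ref{th:suff}.

\begin{theorem}[Necessity of Re-entry]\label{th:nec}
Let $V$ be continuous. Suppose that $S_\ell:=\{V\le\ell\}$ is nonempty, compact and disjoint from $\Xu$ for $\ell$ in an open interval $I$. For all but countably many $\ell\in I$, the following are equivalent:
\begin{itemize}
\item[(i)] $S_\ell$ is re-entrant;
\item[(ii)] for all rates, $h_{S_\ell}$ is a safe RCBF for some $c,\tau$;
\item[(iii)] $h_{S_\ell}$ is a safe RCBF for some $\gamma,c,\tau$.
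\end{itemize}
\end{theorem}
\begin{proof}
At every level, (i)$\Rightarrow$(ii)$\Rightarrow$(iii) by Theorem~\ref{th:suff}. Suppose that (iii) holds at $\ell$. The compact sets $S_{\ell'}$ decrease to $S_\ell$ as $\ell'\downarrow\ell$, so they lie in $\{h_{S_\ell}>-c\}$ for $\ell'$ in some interval $(\ell,\ell+\eps_\ell)\subseteq I$. Also $S_\ell\subseteq\{V<\ell'\}\subseteq\inte S_{\ell'}$. By Corollary~\ref{cor}, (i) holds throughout this interval. The intervals attached to the levels where (iii) holds and (i) fails are therefore pairwise disjoint, and there are only countably many.
\end{proof}

\subsection{Recurrent Sets of Control-Affine Systems}

A recurrent trajectory may only touch $\partial S$, while re-entry requires it to get inside. We now show that for most systems an arbitrarily small reserve of input closes this gap. Consider
\begin{equation}\label{eq:aff}
\dot x=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad u\in\rho U_1,
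\end{equation}
where the $f_i$ are $C^\infty$, $\rho>0$, and $U_1$ is compact and convex with $0\in\inte U_1$. Along a trajectory, put
\[
A(t):=Df_0(x(t))+\textstyle\sum_iu_i(t)Df_i(x(t)).
\]

\begin{definition}[Goh-Free System]
Let $u:[0,T]\to\R^m$ be bounded and measurable, with $T>0$ and trajectory $x(\cdot)$. The pair $(x,u)$ is a \textbf{Goh pair} if some nonzero solution of $\dot p=-pA(t)$ satisfies
\begin{equation}\label{eq:goh}
p(t)f_i(x(t))=0,\qquad p(t)[f_i,f_j](x(t))=0
\end{equation}
for all $t\in[0,T]$ and $1\le i,j\le m$. The system is \textbf{Goh-free} if it has no Goh pair with $x(\cdot)$ nonconstant, and none with both $x(\cdot)$ and $u(\cdot)$ constant.
\end{definition}

This property does not depend on $S$, $\Xu$ or the input set. Controllable linear systems have it, because $p(0)e^{-At}B\equiv0$ forces $p(0)=0$. So do mechanical systems $\ddot q=a(q,\dot q)+G(q,\dot q)u$ with $G$ invertible: \eqref{eq:goh} gives $p_{\dot q}\equiv0$, and then the adjoint equation gives $p_q\equiv0$. It also holds whenever the $f_i$ and $[f_i,f_j]$, $i,j\ge1$, span $\R^n$ everywhere.

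\begin{theorem}[Recurrence Characterizes Validity]\label{th:main}
Let \eqref{eq:aff} be Goh-free and forward complete for every $\rho$. Let $S$ be nonempty, compact, disjoint from $\Xu$, and equal to the closure of its interior. There is $\rho^*\in[0,\infty]$ such that the following statements all hold for $\rho>\rho^*$ and all fail for $\rho<\rho^*$:
\begin{itemize}
\item[(i)] $S$ is re-entrant;
\item[(ii)] for all rates, $h_S$ is a safe RCBF for some $c,\tau$;
\item[(iii)] $S=h_{\ge0}$ for some safe RCBF $h$;
\item[(iv)] $S$ is safely $\tau$-recurrent for some $\tau$;
\item[(v)] $S$ is safely recurrent;
\item[(vi)] each $x\in\partial S$ has a safe transfer of positive duration to a point of $S$.
\end{itemize}
\end{theorem}

\begin{theorem}[Genericity]\label{th:gen}
For $n\ge1$ and $m\ge2$, the Goh-free tuples $(f_0,\dots,f_m)$ contain a residual, hence dense, set in the Whitney $C^\infty$ topology.
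\end{theorem}
\begin{proof}
See Appendix~\ref{ap:gen}.
\end{proof}

Tuples of at most linear growth are forward complete and form an open set in this topology. Theorem~\ref{th:main} thus applies to a generic such tuple, for all $S$ and $\Xu$ at once.

The generic absence of nonconstant Goh trajectories is due to Chitour, Jean and Tr\'elat~\cite[Cor.~2.7]{cjt}. We give a separate proof because we also need equilibria. It covers trajectories along which the $f_i$ are linearly dependent, a locus where singular trajectories can persist~\cite{iy}.

The proof of Theorem~\ref{th:main} uses the open-mapping form of the classical Goh condition; see \cite[Ch.~20]{as}.

\begin{lemma}[Openness]\label{lem:open}
If $(x,u)$ on $[0,T]$ is not a Goh pair, then for every $\sigma>0$ the points $\phi(T,x(0),u+v)$ with $\|v\|_\infty\le\sigma$ cover a neighborhood of $x(T)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:open}.
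\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For every $\rho$, each statement implies the next, by Theorem~\ref{th:suff}, Lemma~\ref{lem:safe} and the definitions. Let $\rho^*$ be the infimum of the $\rho$ for which (vi) holds, with $\inf\emptyset=\infty$. All six statements fail for $\rho<\rho^*$. It remains to prove (i) for $\rho>\rho^*$.

Choose $\rho_0<\rho$ for which (vi) holds, and let $x\in\partial S$. There is a safe transfer $x\xrightarrow{T}y\in S$ with $T>0$ and an input $u$ with values in $\rho_0U_1$. If its trajectory is constant, replace $u$ by one of its values at which the velocity vanishes. The resulting pair is not a Goh pair.

By convexity, $\rho_0U_1+(\rho-\rho_0)U_1=\rho U_1$. Hence, for small $\sigma$, every input $u+v$ with $\|v\|_\infty\le\sigma$ is admissible at scale $\rho$. By Gr\"onwall's inequality, we may also take $\sigma$ so small that all these trajectories miss $\Xu$ on $[0,T]$. By Lemma~\ref{lem:open} their endpoints cover a neighborhood of $y$. This neighborhood meets $\inte S$, since $\inte S$ is dense in $S$. Thus $x\in\A(S)$.
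\end{proof}

The idea of enlarging the input range to reach interior points comes from the inner-pair condition of Colonius and Kliemann~\cite{ck}, who use it to compare control sets with chain control sets.

\subsection{The Optimal Horizon}

We return to Assumption~\ref{as:lm}, where $S$ need not be compact.

\begin{theorem}[Optimal Horizon]\label{th:hor}
Let $\hat\alpha>\alpha>0$, $0<\hat\beta<\beta$, and
\[
\tau^*:=\max\Big\{\frac{\log\mu}{\hat\alpha-\alpha},\ \frac{\log\mu}{\beta-\hat\beta},\ \frac{\log\nu}{\hat\alpha},\ \frac{\log(\mu\nu)}{\beta}\Big\}.
\]
\begin{itemize}
\item[(i)] Let Assumption~\ref{as:lm} hold and $\tau>\tau^*$. At every $x\in D_0$, $h_S$ satisfies the RCBF inequality with rates $(\hat\alpha,\hat\beta)$ and horizon $\tau$, along a trajectory that stays in $D_0$.
\item[(ii)] Let $0<a_1<a_2$, $0<\dl<\du$ and $0<\tau<\tau^*$. There are a planar system, a constant $c$ and data $h,S$ satisfying Assumption~\ref{as:lm} in the maximum norm with these parameters, for which the inequality with horizon $\tau$ fails at a point of $\hat D_0$.
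\end{itemize}
\end{theorem}

We always have $\tau^*\le\tau_{\rm LM}$, and the inequality is strict when $\nu>1$. In that case $\tau_{\rm LM}\to\infty$ as $\hat\beta\to0$, whereas $\tau^*$ stays bounded.

\begin{proof}
Write $\gamma=\gamma_{\alpha,\beta}$ and $\hat\gamma=\gamma_{\hat\alpha,\hat\beta}$, and define
\begin{align*}
\Psi(t,s)&:=\begin{cases}\mu^{-1}e^{-\alpha t}s,&s\ge0,\\ \mu e^{-\beta t}s,&s<0,\end{cases}\\
\Theta(t,s)&:=e^{-\hat\gamma(s+\du)t}(s+\du),\qquad E:=\Psi+\dl-\Theta.
\end{align*}
The function $E(t,\cdot)$ is continuous and piecewise affine, with breakpoints $0$ and $-\du$. Its values there and its outer slopes are
\begin{equation}\label{eq:four}
\begin{aligned}
E(t,0)&=\dl-\du e^{-\hat\alpha t},\\
E(t,-\du)&=\dl-\mu\du e^{-\beta t},\\
\partial_sE&=\mu^{-1}e^{-\alpha t}-e^{-\hat\alpha t}&&(s>0),\\
-\partial_sE&=e^{-\hat\beta t}-\mu e^{-\beta t}&&(s<-\du).
\end{aligned}
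\end{equation}
All four are positive if $t>\tau^*$, and at least one is negative if $t<\tau^*$.

\textbf{(i) Upper bound.}
By \eqref{eq:four}, $E(\tau,s)>0$ for all $s$. Fix $x\in D_0$ and $s=g(x)$. For $0<\eps<\beta c$, let $z$ solve $\dot z=-\kappa(z)-\eps$ with $z(0)=h(x)$. Then $z\ge-c$ at all times.

From each point of $Z=\{(t,y):h(y)\ge z(t)\}$, some constant input keeps the trajectory in $Z$ for a short time. Any input does so if $h(y)>z(t)$, and the input from the CBF inequality does so if $h(y)=z(t)$. By (F2), there is a trajectory from $x$ with $h\ge z$ throughout. It stays in $D_0$. Let $y$ be its state at time $\tau$.

As $\eps\to0$, $z(\tau)\to e^{-\gamma(s)\tau}h(x)$. The sector condition gives $h(x)\ge\min\{a_1s,a_2s\}$ and $g(y)\ge\min\{h(y)/a_1,h(y)/a_2\}$. Hence $g(y)\ge\Psi(\tau,s)-o(1)$. For small $\eps$,
\[
h_S(y)\ge g(y)+\dl>\Theta(\tau,s)\ge e^{-\hat\gamma(h_S(x))\tau}h_S(x),
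\]
where the last step uses $h_S(x)\le s+\du$. This is \eqref{eq:rcbf2}.

\textbf{(ii) Lower bound.}
By \eqref{eq:four}, $E(\tau,s)<0$ for some $s\notin(-\du,0)$. If $s\ge0$, then $e^{\hat\alpha t}E(t,s)$ increases with $t$. If $s\le-\du$, then $e^{\beta t}E(t,s)$ does. So $E(t,s)<0$ on $[0,\tau]$. Since $\dl<\du$, there is $t_0>0$ with
\begin{equation}\label{eq:early}
e^{-\gamma(s)t}s+\dl<\Theta(t,s),\qquad 0\le t\le t_0.
\end{equation}
Put $z_0=-(s+\du)$ and choose $\omega>\hat\alpha|z_0|$. Let $a:\R\to[a_1,a_2]$ be smooth. If $s\ge0$, let it equal $a_1$ for $z\le z_0$ and $a_2$ for $z\ge z_0+\omega t_0$. If $s<0$, exchange these two values. Consider
\begin{gather*}
\dot y=-\gamma(y)y-\omega\frac{a'(z)}{a(z)}y,\qquad\dot z=\omega,\qquad h=a(z)y,\\
S=\{y\ge-\dl\}\cup\{y\ge-\du,\ z\le0\}.
\end{gather*}
Then $\dot h=-\kappa(h)$ everywhere, $g=y$, and
\[
h_S=\max\{y+\dl,\ \min\{y+\du,-z\}\}.
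\]
For large $c$, Assumption~\ref{as:lm} holds with the given parameters and $x=(s,z_0)$ lies in $\hat D_0$. Moreover $h_S(x)=s+\du$.

Along the trajectory from $x$,
\[
y(t)=e^{-\gamma(s)t}s\,\frac{a(z_0)}{a(z_0+\omega t)}\le e^{-\gamma(s)t}s,
\]
and $y(t)=\Psi(t,s)$ for $t\ge t_0$. By \eqref{eq:early} and $E<0$, we get $y(t)+\dl<\Theta(t,s)$ on $[0,\tau]$. By the choice of $\omega$, also $-z(t)=s+\du-\omega t<\Theta(t,s)$ for $t>0$. Hence $h_S<\Theta(t,s)$ for all $t\in(0,\tau]$, and \eqref{eq:rcbf2} fails.
\end{proof}

\section{Safety Verification on the Boundary}\label{sec:ver}

The method of~\cite{lm} tests cells throughout the candidate set, for rates fixed in advance. By Theorem~\ref{th:suff}, boundary cells suffice, and one test covers all rates. Assume here that $F$ is globally $L$-Lipschitz in $x$. As in \cite[Lemma~1]{lm}, trajectories with a common input then separate by a factor of at most $e^{Lt}$.

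A cell $\mathcal B_{r_i}(x_i)$, $r_i>0$, \textbf{passes with slack} $\eta>0$ if a single input $u_i$ and a time $t_i>0$ satisfy both
\begin{equation}\label{eq:cell}
\begin{aligned}
h_S(\phi(t_i,x_i,u_i))&\ge r_ie^{Lt_i}+\eta,\\
d(\phi(t,x_i,u_i),\Xu)&\ge r_ie^{Lt}+\eta,\quad 0\le t\le t_i.
\end{aligned}
\end{equation}

\begin{theorem}[Boundary Certificate]
A nonempty compact set $S$ disjoint from $\Xu$ is re-entrant if and only if $\partial S$ is covered by finitely many cells that pass with some slack $\eta>0$. In that case $h_S$ is a safe RCBF for all rates, with the horizon \eqref{eq:tau} and
\[
T=\max_it_i,\qquad c=r=\eta/(2+e^{LT}).
\]
\end{theorem}
\begin{proof}
If $S$ is re-entrant, each boundary point satisfies \eqref{eq:cell} with a small enough radius and slack. Take a finite subcover and the least slack.

Conversely, take such a cover and let $|h_S(x)|\le r$. Then $\|x-x_i\|\le r_i+r$ for some $i$. Under $u_i$, the trajectory from $x$ stays at distance at least $\eta-re^{LT}=2r$ from $\Xu$ and ends in $\{h_S\ge2r\}$. This gives re-entry and property $(*)$, from which the proof of Theorem~\ref{th:suff} derives the rest.
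\end{proof}

In the setting of Theorem~\ref{th:main}, with globally Lipschitz fields and $\rho\ne\rho^*$, every safely recurrent $S$ therefore has a finite boundary certificate.

\section{Examples}\label{sec:ex}

\subsection{Comparison with the Earlier Conditions}

\begin{example}[Excursions must be safe]\label{ex:brt}
In polar coordinates on the Euclidean plane, let $\dot r=r(1-r^2)$ and $\dot\theta=u\in[\eps,1]$. Let $S$ be the disc of radius $1/2$ about $(1,0)$. Ignoring obstacles, $S$ is re-entrant under $u\equiv1$. By Theorem~\ref{th:suff}, $h_S$ is an RCBF with a horizon $\tau$ independent of $\eps$. Every trajectory leaves $S$, so $S$ contains no nonempty control invariant set and Theorem~\ref{th:lm} does not apply.

Now let $\Xu=\{(x_1,0):x_1\le0\}$ and $0<\eps\tau<\pi/2$. From any point of $S$, the input $u\equiv\eps$ avoids $\Xu$ for time $\tau$. So $S$ misses the $\tau$-backward reachable tube of $\Xu$, that is, the set of states from which every input hits $\Xu$ within time $\tau$. From these facts \cite[Thm.~2]{lm} concludes that $S$ is safe. Yet $\dot\theta\ge\eps$, so every trajectory from $S$ hits $\Xu$. The input that returns and the input that avoids are different, which is why \eqref{eq:cell} uses one input for both.
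\end{example}

\subsection{Sharpness of the Hypotheses}

\begin{example}[Exceptional values occur]
Let $S=[-1,1]$. For $\dot x=-\operatorname{sgn}(x)\max\{|x|-1,0\}$, the function $h_S$ is an RCBF with rates $(1,1)$, but $\partial S$ consists of equilibria. So $\ell=1$ is exceptional in Theorem~\ref{th:nec} for $V=|x|$.

For $\dot x=x+u$ with $|u|\le\rho$, we have $\rho^*=1$. At $\rho=1$ the set $S$ is control invariant, but states outside it only move away. So (v) holds and (ii) fails in Theorem~\ref{th:main}.
\end{example}

\begin{example}[The interior must be dense]
Let $\dot x=-x+u$ with $|u|\le\rho\le4$, and let $S=\{0\}\cup[5,6]$. The set is control recurrent, since every state can be brought to rest at $0$. From $5+\eps$, with $0<\eps\le\min\{1/2,1/\alpha\}$, every trajectory has $h_S\le\max\{\eps-t,0\}<e^{-\alpha t}\eps$ for all $t>0$. So no rates $(\alpha,\beta)$ make $h_S$ an RCBF, for any $\rho\in(0,4]$.
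\end{example}

\begin{example}[One input is not enough]
Take any smooth planar system with $m=1$ and $U_1=[-1,1]$ that is sufficiently $C^4$-close on $[-2,2]^2$ to
\[
\dot x_1=u,\qquad\dot x_2=x_1^2+x_2.
\]
In flow-box coordinates for $f_1$, close to the identity, it reads $\dot y_1=a(y)+u$, $\dot y_2=b(y)$. The map $(b,\partial_1b)$ is $C^1$-close to $(y_1^2+y_2,2y_1)$, so it has a zero near the origin. Translate that zero to the origin. On $Q=(-1,1)^2$ we then have $|a|\le1$, $\partial_2b>0$ and, by Taylor's formula,
\[
b(y)=b_1(y_1)y_1^2+b_2(y)y_2,\qquad b_1,b_2\in[1/2,2].
\]
Let $\Xu$ be the complement of $Q$, and let
\[
S=\{y\in Q:0\le y_1\le1/8,\ b(y)\ge0,\ y_2\le-y_1^2/8\}.
\]
Over $[0,1/8]$ the curve $b=0$ is a graph with $-4y_1^2\le y_2\le-y_1^2/4$. So $S$ is compact, contains the origin, and is the closure of its interior.

Let $\rho\ge2$. From a point of $S$, impose $\dot y_1=-1$ until $b=0$, and then rest with $u=-a$. During the motion,
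\[
\tfrac{d}{dt}(y_2+y_1^2/8)\le2y_1^2-y_1/4\le0,
\]
and $b$ vanishes no later than $y_1$ does. So $S$ is control invariant for every $\rho\ge2$.

From $(0,\eps)$ with $\eps>0$, however, $y_2$ cannot decrease while the state is in $Q$. By Lemma~\ref{lem:app}, $h_S$ is not a safe RCBF for any $\rho$. The conclusion of Theorem~\ref{th:main} thus fails on an open set of single-input systems.
\end{example}

\section{Conclusion and Discussion}\label{sec:con}

A compact set needs no underlying CBF for its signed distance to be an RCBF. Re-entry from the boundary suffices, and it is necessary outside countably many levels of a sublevel family. For generic control-affine systems with at least two inputs, and compact sets with dense interior, recurrence itself is necessary and sufficient except at one input scaling. Under the hypotheses of~\cite{lm} with nonconstant margin, $\tau^*$ is the optimal worst-case horizon.

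Two questions remain. Theorem~\ref{th:main} gives no bound on the horizon or on the number of cells as $\rho\downarrow\rho^*$. For single-input systems, we do not know whether the equivalence holds when the set is generic as well as the dynamics.

\appendix

\subsection{Proof of Lemma~\ref{lem:open}}\label{ap:open}

We generate the brackets by fast oscillations, as in~\cite{sl}. Vector fields and their derivatives are evaluated at $x(t)$. Decrease $\sigma$ so that all perturbed trajectories stay in a fixed compact set on $[0,T]$.

\textbf{A surjective linear map.}
Let $\dot\Phi=-\Phi A$ with $\Phi(T)=I$. For families $w=(w_i,w_{ij})$ of $C^1$ functions with compact support in $(0,T)$, define
\[
\Lambda w=\int_0^T\Phi\Big(\sum_iw_if_i+\sum_{i<j}w_{ij}[f_i,f_j]\Big)dt.
\]
If a covector $q\ne0$ annihilated the range of $\Lambda$, then $p=q\Phi$ would satisfy \eqref{eq:goh}. So $\Lambda$ is onto and has a linear right inverse $z\mapsto w^z$, $z\in\R^n$.

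\textbf{The perturbation.}
Let $\chi$ be a $C^1$ function with compact support in $(0,T)$, equal to $1$ on the supports of all the $w^z$. Choose distinct positive integers $\omega_{ij}$, $i<j$. For $\lambda,\eps>0$, put
\begin{align*}
V&=\eps\sum_{i<j}\Big(\frac{\lambda\chi}{\omega_{ij}}\sin\frac{\omega_{ij}t}{\eps}\,e_i-\frac{2w^z_{ij}}{\lambda}\cos\frac{\omega_{ij}t}{\eps}\,e_j\Big),\\
v&=\dot V+\eps\,(w^z_1,\dots,w^z_m),
\end{align*}
where $e_i$ is the standard basis of $\R^m$. Fix first $\lambda$ and then $\theta>0$ so small that $\|v\|_\infty\le\sigma$ for $\|z\|\le\theta$ and all small $\eps$.

By the Riemann--Lebesgue lemma, the following limits hold as $\eps\to0$ when tested against any fixed integrable function, where $i<j$ in the second line:
\begin{equation}\label{eq:weak}
\begin{gathered}
V_i/\eps\rightharpoonup0,\qquad V_i\dot V_i/\eps\rightharpoonup0,\\
V_i\dot V_j/\eps\rightharpoonup w^z_{ij},\qquad V_j\dot V_i/\eps\rightharpoonup-w^z_{ij}.
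\end{gathered}
\end{equation}
The tested expressions are polynomials of degree at most two in $z$, so the limits are uniform on $\|z\|\le\theta$.

\textbf{The endpoint.}
Let $\Delta(t)=\phi(t,x(0),u+v)-x(t)$ and $\zeta=\Delta-\sum_iV_if_i$. Then $\zeta(0)=0$ and $\zeta(T)=\Delta(T)$. Taylor's formula gives
\begin{align*}
\dot\zeta={}&A\Delta+\eps\sum_iw^z_if_i+\sum_jv_jDf_j\Delta\\
&-\sum_iV_i\tfrac{d}{dt}f_i+O(\|\Delta\|^2).
\end{align*}
Since $\Delta$ is bounded and $V=O(\eps)$, we get $\|\dot\zeta\|\le C(\|\zeta\|+\eps)$. By Gr\"onwall's inequality, $\zeta$, $\dot\zeta$ and $\Delta$ are $O(\eps)$. Substituting for $\Delta$,
\begin{align*}
\dot\zeta-A\zeta={}&\eps\sum_iw^z_if_i+\sum_{i,j}V_i\dot V_j\,Df_jf_i\\
&+\sum_iV_i\big(Af_i-\tfrac{d}{dt}f_i\big)+\sum_j\dot V_jDf_j\zeta+O(\eps^2).
\end{align*}
Multiply by $\Phi$ and integrate over $[0,T]$. The left side gives $\Delta(T)$. By \eqref{eq:weak}, the first two sums give $\eps\Lambda w^z+o(\eps)$ and the third gives $o(\eps)$. The fourth gives $O(\eps^2)$ after integration by parts, because $V$ vanishes at both ends and $\frac{d}{dt}(\Phi Df_j\zeta)=O(\eps)$. Therefore
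\[
\Delta(T)=\eps z+o(\eps),\qquad\text{uniformly for }\|z\|\le\theta.
\]
Fix $\eps$ so small that the continuous map $G:z\mapsto\Delta(T)/\eps$ is within $\theta/2$ of the identity on $\mathcal B_\theta(0)$. For $\|y\|\le\theta/2$, Brouwer's theorem gives a fixed point of $z\mapsto z-G(z)+y$ in that ball. So the endpoints cover $\mathcal B_{\eps\theta/2}(x(T))$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:gen}}\label{ap:gen}

Let $J^k$ be the vector space of $k$-jets at a point of tuples $(f_0,\dots,f_m)$. We use two standard facts.
\begin{itemize}
\item If every slice over $\Pi$ of a semialgebraic subset of $J^k\times\Pi$ has codimension at least $s$ in $J^k$, its projection to $J^k$ is semialgebraic of codimension at least $s-\dim\Pi$~\cite[Ch.~2]{bcr}.
\item A semialgebraic set $\Sigma\subseteq J^k$ is a finite union of submanifolds. By Thom's transversality theorem~\cite[Ch.~II]{gg}, the jet map of a generic tuple is transverse to all of them. The set of points whose jet lies in $\Sigma$ is then empty if $\operatorname{codim}\Sigma>n$, and countable if $\operatorname{codim}\Sigma=n$.
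\end{itemize}
Here ``generic'' means in a residual set. We impose only finitely many such conditions.

The condition $f_1=f_2=0$ has codimension $2n$, so generically it holds nowhere. This settles $n=1$. Let $n\ge2$. The condition $\operatorname{rank}(f_0,\dots,f_m)\le1$ has codimension $(n-1)m\ge n$, so generically it holds only on a countable set $N$.

\textbf{Step 1: constant pairs.}
Suppose that constant $x$ and $u$ form a Goh pair. Then $A$ is constant and $p(t)=p(0)e^{-At}$. The complex span of the covectors $p(0)A^l$, $l\ge0$, is invariant under $A$ and annihilates $f_1,\dots,f_m$ and $[f_1,f_2]$ at $x$. It contains an eigenvector $q$, so
\begin{equation}\label{eq:eq}
\begin{gathered}
f_0+\textstyle\sum_iu_if_i=0,\qquad qA=\lambda q,\\
qf_i=0\ \ (1\le i\le m),\qquad q[f_1,f_2]=0.
\end{gathered}
\end{equation}

If $\lambda$ is real, take $q$ real and of unit length. The parameters $(u,\lambda,q)$ have dimension $m+n$. When they are fixed, the first line of \eqref{eq:eq} imposes $2n$ independent conditions on the $1$-jet of $f_0$. The second imposes $m$ conditions on the values $f_i$ and, as $(f_1,f_2)\ne0$, one condition on $(Df_1,Df_2)$. These jets thus form a set of codimension at least $(2n+m+1)-(m+n)=n+1$.

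If $\lambda$ is not real, then $\operatorname{Re}q$ and $\operatorname{Im}q$ are independent. The parameters $(u,\lambda,[q])\in\R^m\times\mathbb C\times\mathbb{CP}^{n-1}$ have dimension $m+2n$. Even without its last equation, \eqref{eq:eq} imposes $3n+2m$ independent real conditions. The codimension is at least $n+m$.

Generically, neither case occurs.

\textbf{Step 2: from a measurable input to a polynomial one.}
Let $(x,u)$ be a Goh pair with $x(\cdot)$ nonconstant and covector $p(\cdot)$. Put $k=2n+m+1$. We give every input a zeroth component equal to $1$.

Let $\mathcal P$ be the countable ring of polynomials with rational coefficients in symbols for the components of $p$ and for all partial derivatives, of all orders $\ge0$, of the components of the $f_i$. Formal differentiation along $\dot x=f_i$, $\dot p=-pDf_i$ defines a derivation $\mathcal D_i$ of $\mathcal P$. Let $e_t:\mathcal P\to\R$ be evaluation at $(x(t),p(t))$. Each function $t\mapsto e_t(P)$ is Lipschitz, with derivative $\sum_{i=0}^mu_i(t)e_t(\mathcal D_iP)$ almost everywhere.

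A Lipschitz function has zero derivative almost everywhere on each of its level sets. Since $\mathcal P$ and $N$ are countable and $x(\cdot)$ is nonconstant, we can choose a time $t_0$ at which $x(t_0)\notin N$, the velocity $\sum_{i=0}^mu_i(t_0)f_i(x(t_0))$ is nonzero, and $e:=e_{t_0}$ satisfies
\begin{equation}\label{eq:lin}
\sum_{i=0}^mu_i(t_0)\,e(\mathcal D_iP)=0\qquad\text{for all }P\in\ker e.
\end{equation}

Let $\mathbb K\subseteq\R$ be the field of fractions of $e(\mathcal P)$. Then \eqref{eq:lin} is an affine system in $m$ unknowns, with coefficients in $\mathbb K$, that has the real solution $u(t_0)$. By Gaussian elimination, its solutions in $\mathbb K^m$ are dense in its real solutions. Choose a solution $\bar u\in\mathbb K^m$ with
\[
v:=\textstyle\sum_{i=0}^m\bar u_if_i(x(t_0))\ne0.
\]
Because $\bar u$ solves \eqref{eq:lin}, the formula
\begin{equation}\label{eq:der}
\partial\,e(P):=\textstyle\sum_{i=0}^m\bar u_i\,e(\mathcal D_iP)
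\end{equation}
gives a well-defined derivation from $e(\mathcal P)$ to $\mathbb K$. The quotient rule extends it to a derivation of $\mathbb K$. We may therefore define the polynomial input
\[
\hat u(t)=\textstyle\sum_{l<k}(\partial^l\bar u)\,t^l/l!\,,
\]
a truncation of the Taylor morphism of differential algebra.

Let $(\hat x,\hat p)$ be the local solution of the state and adjoint equations with input $\hat u$ and initial value $(x(t_0),p(t_0))$ at $t=0$. Let $\hat P(t)$ be the value of $P$ along it. We claim that
\[
\hat P^{(l)}(0)=\partial^le(P)\qquad\text{for all }P\in\mathcal P,\ l\le k.
\]
This is clear for $l=0$. To pass from $l<k$ to $l+1$, differentiate $\hat P'=\sum_i\hat u_i\widehat{\mathcal D_iP}$ another $l$ times at $0$, and apply $\partial^l$ to \eqref{eq:der}. By induction, the two Leibniz expansions agree term by term.

By \eqref{eq:goh}, all the functions $\hat pf_i(\hat x)$ and $\hat p[f_i,f_j](\hat x)$, $i,j\ge1$, thus vanish at $t=0$ together with their first $k$ derivatives. Since $x(t_0)\notin N$, some $f_i(x(t_0))$ with $i\ge1$ is independent of $v$. Up to one of finitely many relabelings, it is $f_1$.

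\textbf{Step 3: counting conditions.}
Move $x(t_0)$ to the origin and normalize $p_0:=\hat p(0)$ to unit length. For $2\le l\le k$, let $B_l\in\R^{m+1}$ consist of the Taylor coefficients of $t^l$ in $\hat pf_1,\dots,\hat pf_m$ and of $t^{l-1}$ in $\hat p[f_1,f_2]$. The $B_l$ are polynomials in the $k$-jet of the tuple, in $p_0$ and in the $mk$ coefficients of $\hat u$. By Step~2, the jet belongs to the set $\Sigma$ of jets for which some $(\hat u,p_0)$ makes $v$ and $f_1(0)$ independent and
\[
B_2=\dots=B_k=0.
\]

Fix $(\hat u,p_0)$. We show that $(B_2,\dots,B_k)$ is a submersion on the open subset of $J^k$ where $v$ and $f_1(0)$ are independent. Choose a vector $w$ with $p_0w=1$. For $1\le i\le m$ and a homogeneous polynomial $\xi$ of degree $l$, consider the variation
\[
\delta f_i=\xi w,\qquad\delta f_0=-\hat u_i(0)\,\xi w.
\]
It changes the right side of \eqref{eq:aff} by $(\hat u_i(t)-\hat u_i(0))\xi w$. Along $\hat x(t)=tv+O(t^2)$, this field and its Jacobian are $O(t^l)$. Hence $\delta\hat x$ and $\delta\hat p$ are $O(t^{l+1})$, and
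\begin{align*}
\delta(\hat pf_j)&=\mathbf 1_{i=j}\,\xi(v)\,t^l+O(t^{l+1}),\\
\delta(\hat p[f_1,f_2])&=D\xi(v)\big(\mathbf 1_{i=2}f_1(0)-\mathbf 1_{i=1}f_2(0)\big)t^{l-1}\\
&\quad+O(t^l).
\end{align*}
In particular, $B_{l'}$ does not vary for $l'<l$.

Take linear forms $a,b$ with $a(v)=1$, $b(v)=0$ and $b(f_1(0))=1$. With $\xi=a^l$ and $i=1,\dots,m$, the first $m$ components of $\delta B_l$ run through the standard basis of $\R^m$. With $\xi=a^{l-1}b$ and $i=2$, we get $\delta B_l=(0,\dots,0,1)$. On these variations the differential is block triangular with invertible diagonal blocks, so it is onto.

Each slice therefore has codimension $(m+1)(k-1)$. The parameters $(\hat u,p_0)$ have dimension $mk+n-1$. Thus
\[
\operatorname{codim}\Sigma\ge k-m-n=n+1.
\]
A generic tuple has no jet in $\Sigma$, and hence no Goh pair with a nonconstant trajectory. With Step~1, this proves the theorem. \hfill$\square$

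\end{document}
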